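\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\poly}{\mathrm{poly}}

\title{Sparse Polynomial Learning from Affine Hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a real polynomial on $\{-1,1\}^n$ with $s$ monomials, one of whose values determines the signs of all $s$ monomials. Kocaoglu, Shanmugam, Dimakis and Klivans introduced this \emph{unique sign property} and used it to reconstruct sparse polynomials from uniform random examples in time $\poly(n,2^s)$. We give a short, self-contained proof of their theorem. One union bound shows that the examples with any given sign pattern affinely span all inputs with that pattern. After this, every coefficient is an exact average of known numbers. The proof needs no compressed sensing, no concentration inequality and no estimate for the rank of a random matrix. It uses $2n2^s$ examples in total, fails with probability at most $2(2/e)^n$, and also yields the noisy version of the theorem.
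\end{abstract}

\section{Introduction}

A sparse polynomial on the Boolean hypercube can be learned efficiently by a learner who chooses the inputs \cite{KM93}. With only uniform random examples, the problem contains that of learning juntas \cite{MOS04}, and no algorithm with running time $\poly(n,2^s)$ is known for all $s$-sparse polynomials. Kocaoglu, Shanmugam, Dimakis and Klivans \cite{KSDK14} achieved this running time for three broad classes. This paper gives a simpler proof of their main result, in the following form.

\begin{theorem}[{cf.\ \cite[Theorems 1 and 4]{KSDK14}}]\label{thm:intro}
Suppose that an $s$-sparse polynomial $f$ has (a) coefficients in general position, as happens almost surely after a continuous random perturbation, or (b) linearly independent parities, or (c) positive coefficients. Then $f$ can be recovered exactly from $2n2^s$ uniform examples, in time $\poly(n,2^s)$, with probability at least $1-2(2/e)^n$.
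\end{theorem}

The original proof uses $2n2^s+4096ns^2$ examples and states a failure probability of $O(1/n)$. Our argument extends to noisy labels after a change to one step of the algorithm.

\begin{theorem}[{informal; cf.\ \cite[Theorems 2 and 6]{KSDK14}}]
Suppose that $f=f_1+f_2$, where $f_1$ is $s$-sparse and satisfies (a), (b) or (c) with a sufficient margin, and the coefficients of $f_2$ have $\ell_1$ norm at most $\nu$. From labels with error at most $\epsilon$, and knowing $\epsilon+\nu$, one can compute in time $\poly(n,2^s)$ a polynomial $g$ that with high probability satisfies $\|f-g\|_2\le\epsilon+2\nu$.
\end{theorem}

The formal statement is in Section~\ref{sec:noisy}. Each of (a), (b) and (c) implies the \emph{unique sign property} of \cite{KSDK14}: some value of $f$ arises from only one pattern of signs of its parities. The algorithm of \cite{KSDK14} takes that value to be the maximum. Ours allows any value, and need not be told which one it is.

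\subsection{Approach and Related Work}

Stobbe and Krause \cite{SK12} and Negahban and Shah \cite{NS12} learn sparse polynomials by compressed sensing. This needs few examples, but the convex program has a variable for every possible monomial. The proof in \cite{KSDK14}, which is the only earlier proof of Theorem~\ref{thm:intro} that we know, first shortens the list of monomials. It bounds the number of examples that attain the maximum, conditions on that number, and bounds the rank of the random binary matrix that those examples form. This leaves at most $2^{s+1}$ candidates. It then draws fresh examples, solves an $\ell_1$ minimization problem over the candidates, and invokes the recovery theorem of \cite{NS12}.

Our observation is that the first batch of examples already determines $f$ explicitly. The inputs with a given sign pattern form a coset of one subspace $H$, and $f$ is a table with one entry per coset. We show that the examples in each coset affinely span it. This single event reveals $H$ and also guarantees that every entry of the table has been seen. Nothing remains to be estimated.

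The ingredients have clear precedents. From \cite{KSDK14} we take the idea of doing linear algebra over $\F$ on examples with a common label, the check that (a)--(c) imply the unique sign property, and the rule for selecting examples under noise. Learning a coset as the hull of its observed points is the closure algorithm; see Helmbold, Sloan and Warmuth \cite{HSW90}. Our union bound is in the style of Occam's razor \cite{BEHW87}. Filling in a table from random examples is the usual last step in learning juntas \cite{MOS04}, and Arunachalam et al.\ \cite{ACLPW19} learn the span of the Fourier support before the function in a quantum setting. Under (a), finding $H$ is an instance of the generalized Simon problem, which Ye and Li \cite{YL21} solve from uniform examples by taking differences of inputs with equal labels. Their promise is that all cosets have different labels, which can fail under (b) and (c). No result from these papers is assumed below.

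\section{Definitions}

We write a point of $\{-1,1\}^n$ as $((-1)^{x_1},\dots,(-1)^{x_n})$ and identify it with $x\in\F^n$. The parity functions are $\chi_p(x)=(-1)^{p\cdot x}$ for $p\in\F^n$. They are orthonormal under the uniform distribution, so every $g:\F^n\to\mathbb{R}$ satisfies
\[
g=\sum_p\hat g(p)\chi_p,\qquad \hat g(p)=\mathbb{E}[g\chi_p],\qquad \|g\|_2^2:=\mathbb{E}[g^2]=\sum_p\hat g(p)^2 .
\]
An \emph{$s$-sparse} polynomial is $f=\sum_{i=1}^s c_i\chi_{p_i}$ with distinct $p_i$ and nonzero real $c_i$. Its parities are \emph{linearly independent} if $p_1,\dots,p_s$ are linearly independent over $\F$.

\begin{definition}
The coefficients are \emph{$\mu$-separated} if $|\sum_i b_ic_i|>\mu$ for every nonzero $b\in\{-1,0,1\}^s$. They are in \emph{general position} if this holds with $\mu=0$.
\end{definition}

\begin{definition}
The \emph{sign pattern} of $x$ is $(\chi_{p_1}(x),\dots,\chi_{p_s}(x))$. The \emph{cell} of $x$ is the set of inputs with the same sign pattern as $x$.
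\end{definition}

For a subspace $W\subseteq\F^n$, let $W^\perp=\{p:p\cdot w=0\text{ for all }w\in W\}$. Its size $2^{n-\dim W}$ equals the number of cosets of $W$. The \emph{affine hull} of a nonempty set $T\subseteq\F^n$ is $\aff(T)=t+\operatorname{span}\{t'-t:t'\in T\}$, for any $t\in T$. We set $\aff(\emptyset)=\emptyset$.

\section{Problem Setting}

The learner receives $(x_1,y_1),\dots,(x_m,y_m)$, where the $x_j\in\F^n$ are independent and uniform and $y_j=f(x_j)$. It must list the parities and coefficients of $f$. Arithmetic and comparisons on labels have unit cost. For rational labels, the bit complexity is also polynomial in their length.

The cells of $f$ are exactly the cosets of the subspace
\[
H=\{h\in\F^n:\ p_i\cdot h=0\text{ for }i=1,\dots,s\}.
\]
They have equal size and there are at most $2^s$ of them, so each has probability at least $2^{-s}$. The function $f$ is constant on each cell. By the following standard fact, it is enough to know $H$ and one example from each cell.

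\begin{lemma}\label{lem:table}
Let $g:\F^n\to\mathbb{R}$ be constant on each coset of $H$, and let $R$ contain exactly one point of each coset. Then
\[
g=\sum_{p\in H^\perp}\Big(\frac1{|R|}\sum_{x\in R}g(x)\chi_p(x)\Big)\chi_p .
\]
\end{lemma}

\noindent\textbf{Unique Sign Property:} We say that $f$ has this property if some value is taken by $f$ on exactly one cell. The examples carrying that value all lie in one coset of $H$, and we will obtain $H$ from their affine hull.

\section{Algorithm and Guarantees: Noiseless Case}

The next lemma is the only probabilistic step in the analysis of the algorithm. It holds for every $s$-sparse $f$.

\begin{lemma}\label{lem:span}
With probability at least $1-2^{n+1}\exp(-m/2^{s+1})$, every cell is the affine hull of the sample points that lie in it. For $m=2n2^s$, this bound equals $1-2(2/e)^n$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $f$ be $s$-sparse with the unique sign property. Given $m=2n2^s$ examples, Algorithm 1 runs in time $\poly(n,2^s)$ and outputs $f$ with probability at least $1-2(2/e)^n$. The unique sign property holds in each of the following cases:
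\begin{enumerate}[(a)]
\itemsep0em
\item $c_1,\dots,c_s$ are in general position;
\item $p_1,\dots,p_s$ are linearly independent;
\item $c_1,\dots,c_s$ are positive.
\end{enumerate}
\end{theorem}

Both lemmas and the theorem are proved in Section~\ref{sec:proof}. Theorem~\ref{thm:intro} follows from Theorem~\ref{thm:main} and the first remark below.

\smallskip
\noindent\textit{Smoothed Analysis Setting:} Add to $(c_1,\dots,c_s)$ a random vector that has a density, or that has independent atomless coordinates. Each of the finitely many equations $\sum_i b_ic_i=0$ with $b\in\{-1,0,1\}^s\setminus\{0\}$ then has probability zero. So (a) holds almost surely, however small the perturbation.

\smallskip
\noindent\textit{Random Parity Functions:} If the $p_i$ are independent and uniform, each nonempty subfamily sums to zero with probability $2^{-n}$. So (b) holds with probability at least $1-2^{s-n}$.

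\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: LearnHull}\\[2pt]
\textbf{Input:} examples $(x_1,y_1),\dots,(x_m,y_m)$.
\begin{enumerate}
\item For each observed label $v$, compute $A_v=\aff\{x_j:y_j=v\}$. Choose one of least dimension, and let $W$ be the subspace of which it is a coset.
\item Choose one example from each coset of $W$, and let $J$ be the set of their indices. If some coset has no example, report failure.
\end{enumerate}
\textbf{Output:} the nonzero terms of
$\displaystyle\sum_{p\in W^\perp}\Big(\frac1{|J|}\sum_{j\in J}y_j\chi_p(x_j)\Big)\chi_p$.
\end{minipage}}
\end{center}

\section{An Application: Hypergraph Sketching}

The application in \cite{KSDK14} is to learn the cut function of a hypergraph from random cuts. Let $E$ be a nonempty family of nonempty hyperedges that together cover $k$ of the $n$ vertices. A point $x\in\F^n$ specifies a cut. Identifying sets with their indicator vectors, the number of hyperedges that are \emph{not} cut is
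\[
f=\sum_{e\in E}\Big(\prod_{i\in e}\frac{1+\chi_{\{i\}}}2+\prod_{i\in e}\frac{1-\chi_{\{i\}}}2\Big)
=\sum_{e\in E}2^{1-|e|}\sum_{\substack{S\subseteq e\\ |S|\text{ even}}}\chi_S .
\]

\begin{corollary}
From the values of $f$ on $n2^k$ uniform cuts, Algorithm 1 recovers $f$ in time $\poly(n,2^k)$ with probability at least $1-2(2/e)^n$.
\end{corollary}

\begin{proof}
Case (c) applies. The sign pattern depends only on the $k$ covered vertices, and is unchanged if all of them switch sides. Hence there are at most $2^{k-1}$ cells. The sample and time bounds in Section~\ref{sec:proof} use $s$ only through the bound $2^s$ on the number of cells, so they hold with $k-1$ in place of $s$.
\end{proof}

A separate algorithm in \cite{KSDK14}, specific to cut functions, has sample complexity logarithmic in $n$. We do not reprove that result.

\section{Conclusions}

Under the unique sign property, a sparse polynomial can be learned by computing affine hulls and averaging, and the analysis is a single union bound. Because the method reads every entry of a table that may have $2^s$ entries, its sample complexity is exponential in $s$. It therefore does not answer the question in \cite{KSDK14} of matching the sample complexity of compressed sensing in time polynomial in $n$.

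\section{Appendices}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
If $p\in H^\perp$, then $g\chi_p$ is constant on each coset, so its mean $\hat g(p)$ equals its mean over $R$. Otherwise $p\cdot h=1$ for some $h\in H$. Translation by $h$ then negates $g\chi_p$, so $\hat g(p)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Consider all pairs $(C,\ell)$ in which $C$ is a cell and $\ell:C\to\F$ is a nonzero affine function. There are $2^{\dim C+1}=2|C|$ affine functions on $C$, so there are fewer than $\sum_C2|C|=2^{n+1}$ pairs.

For a fixed pair, $\ell$ equals $1$ on half or all of $C$, which is a set of probability at least $2^{-s-1}$. The sample misses this set with probability at most $(1-2^{-s-1})^m\le\exp(-m/2^{s+1})$. By the union bound, with the stated probability no pair has $\ell=0$ at all the sample points in $C$. But every proper affine subspace of $C$ lies in the zero set of a nonzero affine function, and so does the empty set (take $\ell\equiv1$). Hence the sample points in each cell $C$ have affine hull $C$.
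\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the event of Lemma~\ref{lem:span}. In particular, every cell contains an example. If $f$ equals $v$ on a cell $C$, then all examples in $C$ have label $v$, so $A_v\supseteq C$. If $f$ takes the value $v$ on no other cell, then $A_v=C$. Thus every $A_v$ contains a cell, and by the unique sign property some $A_v$ is a cell. As all cells have equal size, any $A_v$ of least dimension is a cell. Therefore $W=H$, Step 2 succeeds, and the output is $f$ by Lemma~\ref{lem:table}.

Gaussian elimination computes the hulls, groups the examples by coset of $W$, and finds a basis of $W^\perp$. Step 2 checks that there are $2^{n-\dim W}$ groups, in which case $|W^\perp|=|J|\le m$. So the running time is always $\poly(n,m)$.

We check the three cases as in \cite{KSDK14}. In case (a), distinct sign patterns $a,a'$ give values that differ by
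\begin{equation}\label{eq:a}
2\Big|\sum_i b_ic_i\Big|>0,\qquad\text{where } b=(a-a')/2\in\{-1,0,1\}^s\setminus\{0\}.
\end{equation}
In cases (b) and (c), the pattern $(\operatorname{sign}c_1,\dots,\operatorname{sign}c_s)$ occurs: in (b) because $x\mapsto(p_i\cdot x)_{i\le s}$ maps onto $\F^s$, and in (c) at $x=0$. It gives the value $\sum_i|c_i|$, whereas every other pattern gives at most
\begin{equation}\label{eq:bc}
\sum_i|c_i|-2\min_i|c_i| .
\end{equation}
In each case, the maximum of $f$ is taken on exactly one cell.
\end{proof}

\subsection{Algorithm and Guarantees: Noisy Case}\label{sec:noisy}

Now let $f=f_1+f_2$, where $f_1=\sum_{i=1}^sc_i\chi_{p_i}$ is $s$-sparse and $\sum_p|\hat f_2(p)|\le\nu$. The labels are arbitrary numbers with $|y_j-f(x_j)|\le\epsilon$, and may depend on the whole sample. The learner knows $\eta=\epsilon+\nu$. The cells and the subspace $H$ are those of $f_1$.

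\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 2: LearnHullNoisy}\\[2pt]
Run Algorithm 1 with Step 1 replaced by the following. Put $\tau=\max_jy_j-2\eta$, and let $W$ be the subspace of which $\aff\{x_j:y_j\ge\tau\}$ is a coset.
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:noisy}
Suppose that one of the following holds:
\begin{enumerate}[(a)]
\itemsep0em
\item $c_1,\dots,c_s$ are $2\eta$-separated;
\item $p_1,\dots,p_s$ are linearly independent, and $|c_i|>2\eta$ for all $i$;
\item $c_i>2\eta$ for all $i$.
\end{enumerate}
Given $2n2^s$ examples, Algorithm 2 runs in time $\poly(n,2^s)$. With probability at least $1-2(2/e)^n$, its output $g$ satisfies
\[
\Big(\sum_p\big(\hat f(p)-\hat g(p)\big)^2\Big)^{1/2}=\|f-g\|_2\le\max_x|f(x)-g(x)|\le\epsilon+2\nu .
\]
\end{theorem}

This implies \cite[Theorem 6]{KSDK14}, which assumes a margin of $4\eta$ and whose proof gives $\ell_2$ error $4\epsilon+13\nu$.

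\subsection{Proof of Theorem~\ref{thm:noisy}}

Assume the event of Lemma~\ref{lem:span} for $f_1$, and let $M=\max f_1$. By \eqref{eq:a} and \eqref{eq:bc}, $f_1$ equals $M$ on a single cell $C$ and is less than $M-4\eta$ elsewhere. Since $|f_2|\le\nu$ everywhere, we have $|y_j-f_1(x_j)|\le\eta$ for all $j$. So the labels of examples in $C$ lie in $[M-\eta,M+\eta]$, and all other labels are less than $M-3\eta$. As $C$ contains an example, $M-3\eta\le\tau\le M-\eta$. Hence $y_j\ge\tau$ exactly when $x_j\in C$. These points have hull $C$, so $W=H$, and Step 2 succeeds.

By Lemma~\ref{lem:table}, the output $g$ is the function that equals $y_j$ on the cell of $x_j$, for each $j\in J$. Since $f_1$ is constant on cells, $|g-f_1|\le\eta$ everywhere. Therefore $|g-f|\le\eta+\nu=\epsilon+2\nu$ everywhere. The running time is bounded as in Theorem~\ref{thm:main}. \qed

\begin{thebibliography}{9}

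\bibitem{KM93}
E.~Kushilevitz and Y.~Mansour, ``Learning decision trees using the Fourier spectrum,'' \emph{SIAM J. Comput.}, vol.~22, no.~6, pp.~1331--1348, 1993.

\bibitem{MOS04}
E.~Mossel, R.~O'Donnell, and R.~A. Servedio, ``Learning functions of $k$ relevant variables,'' \emph{J. Comput. Syst. Sci.}, vol.~69, no.~3, pp.~421--434, 2004.

\bibitem{KSDK14}
M.~Kocaoglu, K.~Shanmugam, A.~G. Dimakis, and A.~Klivans, ``Sparse polynomial learning and graph sketching,'' in \emph{Advances in Neural Information Processing Systems 27}, 2014. arXiv:1402.3902.

\bibitem{SK12}
P.~Stobbe and A.~Krause, ``Learning Fourier sparse set functions,'' in \emph{Proceedings of AISTATS}, 2012, pp.~1125--1133.

\bibitem{NS12}
S.~Negahban and D.~Shah, ``Learning sparse Boolean polynomials,'' in \emph{Proceedings of the 50th Allerton Conference}, 2012, pp.~2032--2036.

\bibitem{HSW90}
D.~Helmbold, R.~Sloan, and M.~K. Warmuth, ``Learning integer lattices,'' in \emph{Proceedings of COLT}, 1990.

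\bibitem{BEHW87}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Occam's razor,'' \emph{Inform. Process. Lett.}, vol.~24, no.~6, pp.~377--380, 1987.

\bibitem{ACLPW19}
S.~Arunachalam, S.~Chakraborty, T.~Lee, M.~Paraashar, and R.~de~Wolf, ``Two new results about quantum exact learning,'' in \emph{Proceedings of ICALP}, 2019, pp.~16:1--16:15. arXiv:1810.00481.

\bibitem{YL21}
Z.~Ye and L.~Li, ``Sample complexity of hidden subgroup problem,'' arXiv:2107.02987, 2021.

\end{thebibliography}

\end{document}
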